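\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sat}{\operatorname{sat}_\epsilon}

\title{Dynamic Leader-Follower Consensus with Adversaries:\\
A Short Proof and Two Corrections for First-Order Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Yuan and Ishii on tracking a moving leader, in a corrected form. The agents have first-order dynamics, relay messages over $l$ hops, and face an $f$-local Byzantine adversary. We rank the followers once, add a fixed offset to each tracking error, and show that the largest shifted error falls at a constant rate to an explicit level. Under the original gain conditions, this yields a necessary and sufficient graph condition for all $l$ and $f$. It is implied by the original condition, and is equivalent to it if $l\le3$ or $f\le1$. We obtain the original error bound when each node contributes at most one term to a control input, as is always the case for $l=1$, and a larger explicit bound otherwise. Two counterexamples show that the original statement is false without these qualifications.
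\end{abstract}

\section{Introduction}

Agents that follow a moving leader depend on values reported by other agents, some of which may be compromised. Mean subsequence reduced (MSR) algorithms protect such a multi-agent system (MAS) by having each agent ignore the most extreme values it hears \citep{leblanc}. If messages are relayed, one adversary can corrupt many of them, and the values to be ignored are selected by means of message covers \citep{su,mw}.

For a constant reference, \citet{usevitch} gave a sufficient graph condition for resilient leader-follower consensus, and \citet{static} treated multi-hop relays. For a moving reference, \citet{rezaee} obtained bounded tracking errors in one-hop networks under a sufficient condition. The closest work is \citet{yi}, which we call YI. Its main result, Theorem~1, concerns first-order agents with a saturated controller of width $\epsilon$. It states that the $N$ normal followers eventually track the leader within $\epsilon\sum_{h=1}^N h!$ if and only if the network is an $(f+1)$-robust following graph with $l$ hops. The proof sorts the errors anew at every time and bounds the gaps between consecutive errors one after another. Each stage uses a quadratic Lyapunov candidate attached to a follower that may change with time. We know of no other proof.

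In this paper, we order the followers only once, using the graph rather than the states. A single inequality for a single Lyapunov function then replaces the sorting and the successive convergence stages. It also gives an explicit settling time. No result of YI is assumed, and the only outside tool is Menger's theorem, which is used to compare two graph conditions.

We make two contributions. First, under the gain conditions of YI, we characterize tracking for all $l$ and $f$ by a condition on path covers. The error bound is $\epsilon\sum_{h=1}^N\mu^{h-1}h!$, where $\mu$ bounds the number of terms that one node contributes to a control input. The analysis in YI counts each node once, which is the case $\mu=1$. In that case we recover their sufficiency statement for all $l$ and $f$, and their full equivalence if $l\le3$ or $f\le1$. Second, we show that the remaining differences from the printed theorem are errors in that theorem. If one term is summed per path, as in Algorithm~1 of YI, the printed bound fails already for $l=2$ and $f=1$. Moreover, the printed graph condition is not necessary for any $l\ge4$ and $f\ge2$.

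Several ingredients are known. Ordering a robust graph by deleting one reachable node at a time is familiar from reliable broadcast \citep{tseng} and resilient estimation \citep{mitra}. Extreme states are the usual Lyapunov functions for MSR algorithms, and our offsets play the role of a barrier in a discrete maximum principle. The cover condition uses the $l$-restricted vertex cuts of \citet{su}. The extent to which Menger's theorem survives a bound on path length was studied by \citet{lovasz}; Lemma~\ref{lem:menger} and Example~\ref{ex:graph} adapt standard constructions from that subject.

Section~2 fixes the model, and Section~3 compares the two graph conditions. Section~4 contains the theorem and its proof. Section~5 gives the counterexamples, on which the proof does not depend, and Section~6 concludes.

\section{Preliminaries and Problem Settings}

\subsection{Graph Notions}

Let $\cG=(\mathcal V,\mathcal E)$ be a digraph on $n$ nodes, and let $\cG_\cH$ be the subgraph induced by $\cH\subseteq\mathcal V$. Fix integers $l\ge1$ and $f\ge0$. A path has distinct nodes, and it is \emph{short} if it has between $1$ and $l$ hops. The set $\cN_i^{l-}$ consists of $i$ and the nodes having a short path to $i$.

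Paths ending at $i$ are \emph{independent} if any two of them share only $i$. A \emph{cover} of a family of paths ending at $i$ is a subset of $\mathcal V\setminus\{i\}$ that meets each of them. We use Menger's theorem in the following form \citep{menger}: in a finite digraph with $i\notin X$, the largest number of independent paths from the node set $X$ to $i$ equals the smallest size of a cover of all paths from $X$ to $i$.

\subsection{Adversary Model}

One node $d$ is the leader, and $\cW=\mathcal V\setminus\{d\}$ is the set of followers. The out-neighbors of $d$ are the \emph{direct} followers. They form the set $\cW_d$ and know which node is the leader. The other followers are \emph{indirect}.

A set $\cF\subseteq\cW$ is \emph{$f$-local} if $|\cN_i^{l-}\cap\cF|\le f$ for all $i\notin\cF$. The adversaries form an $f$-local set $\cA$. The nodes of $\cN=\mathcal V\setminus\cA$, including $d$, are \emph{normal}. We write $N=|\cW\setminus\cA|$ and ignore the trivial case $N=0$.

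At time $k$, a node receives one message along each short path ending at it, and it knows that path. If the path starts at $j$ and avoids $\cA$, the value of the message is the state $x_j[k]\in\mathbb R$, and we call $j$ its \emph{author}. Otherwise the value is arbitrary, and the author is the last adversary on the path. A cover of a set of messages means a cover of their paths.

\subsection{System Model and Resilient Algorithm}

With sampling period $T>0$, the leader and the normal followers evolve by
\begin{align}
x_d[k+1]&=x_d[k]+Tv_d[k], & |v_d[k]|&\le\overline v_d,\notag\\
x_i[k+1]&=x_i[k]+Tu_i[k]+T\sigma_i[k], & |\sigma_i[k]|&\le\overline\sigma_i.\label{eq:dyn}
\end{align}
At each time, follower $i$ selects values $w_1,\dots,w_p$, which we call its \emph{terms}, and applies
\begin{equation}\label{eq:input}
u_i=-\gamma_i\phi_i-\theta_i\sat(\phi_i),\qquad \phi_i=\sum_{q=1}^p(x_i-w_q).
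\end{equation}
Here $\epsilon>0$ and $\sat(x)=\max\{-1,\min\{1,x/\epsilon\}\}$. The gain $\gamma_i$ is a constant $\alpha_i>0$ divided by $p$, or by $p+1$ if the follower's own value is counted. We use only $0\le p\gamma_i\le\alpha_i$. The following are conditions (9) and (10) of YI.

\begin{assumption}\label{as:gain}
With $b_i=\overline v_d+\overline\sigma_i$, every follower satisfies
\[
b_i<\theta_i,\qquad T(\theta_i+b_i)\le2(1-\alpha_iT)\epsilon.
\]
\end{assumption}

A direct follower has the single term $x_d$. An indirect follower $i$ runs the multi-hop weighted MSR filter. Among the messages with value above $x_i$, it removes a set of the largest possible size that consists of highest values and has a cover of size at most $f$.\footnote{The largest-size requirement is explicit in Algorithm~1 of \citet{mw}, from which YI take the filter. Ties may be broken arbitrarily.} It treats the messages with value below $x_i$ symmetrically, and it \emph{retains} the rest. The filter has the following property, as well as its mirror image.
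\begin{itemize}
\item[(F)] If $w\ge x_i$ and the messages with value above $w$ have a cover of size at most $f$, then all of them are removed.
\end{itemize}
Indeed, these messages form an admissible set, and a set of highest values that omits one of them is a proper subset of it.

\begin{assumption}\label{as:mu}
The terms of an indirect follower are the values of some of its retained messages. Every retained value occurs among them, and at most $\mu$ terms have the same author, where $\mu\ge1$ is fixed. If nothing is retained, we set $p=1$ and $w_1=x_i$, so that $\phi_i=0$.
\end{assumption}

This assumption accommodates both expressions for $\phi_i$ in YI. Their equation~(3), the \emph{path sum}, has one term for each retained message. It always satisfies Assumption~\ref{as:mu}, with $\mu$ the largest number of short paths that end at the same node and have a second node in common. In particular, $\mu=1$ if $l=1$. Their equation~(8), on which their proof is based, represents each node by a single value. With the unit weights used in that proof, it has $\mu=1$. For $l\ge2$ the two expressions need not agree.

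Let $e_i[k]=x_i[k]-x_d[k]$. \emph{Resilient dynamic leader-follower consensus with error bound $\overline\epsilon$} means the following: for every $f$-local set $\cA$, every adversarial behavior, all initial states, and all $v_d$ and $\sigma_i$ allowed by \eqref{eq:dyn}, we have $|e_i[k]|\le\overline\epsilon$ for all $i\in\cN$ and all sufficiently large $k$.

\section{Robust Following Graphs}

We state the graph condition of YI together with its counterpart for covers.

\begin{definition}\label{def:robust}
Let $\cF$ range over the $f$-local sets, put $\cH=\cW\setminus\cF$, and let $\cS$ range over the nonempty subsets of $\cH\setminus\cW_d$. For $i\in\cS$, let $\mathcal P_{i,\cS}$ be the family of short paths in $\cG_\cH$ from $\cH\setminus\cS$ to $i$.
\begin{itemize}
\item[(a)] $\cG$ is an \emph{$(f+1)$-robust following graph with $l$ hops} if, for all $\cF$ and $\cS$, there is $i\in\cS$ such that $\mathcal P_{i,\cS}$ contains $f+1$ independent paths.
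\item[(b)] $\cG$ is \emph{$(f+1)$-cover-robust with $l$ hops} if, for all $\cF$ and $\cS$, there is $i\in\cS$ such that $\mathcal P_{i,\cS}$ has no cover of size at most $f$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:menger}
Condition \textup{(a)} implies \textup{(b)}. If $l\le3$ or $f\le1$, then \textup{(b)} implies \textup{(a)}.
\end{lemma}

\begin{proof}
A cover needs a separate node for each independent path, so (a) implies (b). For the converse, fix $\cF$ and $\cS$, take $i$ as in (b), and put $X=\cH\setminus\cS$. The case $f=0$ is immediate.

Let $f=1$. Take a shortest path $P\in\mathcal P_{i,\cS}$, so that only its first node $s$ lies in $X$. Since $\{s\}$ is not a cover, some $Q\in\mathcal P_{i,\cS}$ avoids $s$. The first node $j$ of $Q$ that lies on $P$ belongs to $\cS$, and the parts of $P$ and $Q$ up to $j$ are independent paths in $\mathcal P_{j,\cS}$.

Let $l\le3$. Let $Y$ be the set of in-neighbors of $i$ in $\cS$, and let $Z=\cS\setminus(Y\cup\{i\})$. In $\cG_\cH$, keep only the edges into $i$, the edges from $X$ to $Y$ if $l\ge2$, and the edges from $X$ to $Z$ and from $Z$ to $Y$ if $l=3$. All remaining paths from $X$ to $i$ are short. Every path of $\mathcal P_{i,\cS}$ contains the nodes of a remaining path: start at its last node in $X$, and jump to $i$ as soon as an in-neighbor of $i$ is reached. Hence the remaining paths have no cover of size at most $f$, and Menger's theorem gives $f+1$ independent ones.
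\end{proof}

\section{Resilient Dynamic Leader-Follower Consensus in First-Order MASs}

\subsection{Convergence Analysis}

Define
\[
\overline\epsilon_\mu=\sum_{h=1}^N\epsilon_h,\qquad \epsilon_h=\mu^{h-1}h!\,\epsilon .
\]
The bound printed in Theorem~1 of YI is $\overline\epsilon_1$.

\begin{theorem}\label{thm:main}
Let the normal followers obey \eqref{eq:dyn} and \eqref{eq:input} under Assumptions~\ref{as:gain} and~\ref{as:mu}. Then resilient dynamic leader-follower consensus with error bound $\overline\epsilon_\mu$ holds if and only if $\cG$ is $(f+1)$-cover-robust with $l$ hops. In particular, being an $(f+1)$-robust following graph with $l$ hops is always sufficient, and it is also necessary if $l\le3$ or $f\le1$.
\end{theorem}

\begin{proof}
The last sentence follows from the equivalence and Lemma~\ref{lem:menger}.

\emph{(Necessity)} Suppose that $\cF$ and $\cS$ violate Definition~\ref{def:robust}(b). Let $\cA=\cF$, and let the adversaries put the value $0$ in every message. Start the nodes of $\cS$ at $0$, set the disturbances to zero, and hold the leader at a value above $\overline\epsilon_\mu$. While all of $\cS$ is at $0$, a nonzero message to $i\in\cS$ starts outside $\cS$ and avoids $\cA$. The last node outside $\cS$ on its path is not $d$, because $\cS\cap\cW_d=\emptyset$. Hence the path ends with a member of $\mathcal P_{i,\cS}$. The nonzero messages therefore have a cover of size at most $f$, and (F) removes them. So $\phi_i=0$, and $\cS$ stays at $0$ forever.

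\emph{(Sufficiency)} Fix $\cA$. Since $p\le\mu n$, the constant
\[
c=\min\Big\{\frac{\epsilon}{\mu n},\ \min_{i\in\cW}T(\theta_i-b_i)\Big\}>0
\]
always satisfies $c\le\epsilon/p$. When considering a time $k$, we omit the index $k$, mark time $k+1$ by a superscript $+$, and measure all message values and terms relative to $x_d[k]$.

\textbf{Step 1:} We show that if the terms of a normal follower $i$ have mean $z$, then
\begin{equation}\label{eq:step}
e_i^+\le\max\{e_i-c,\ z+2\epsilon-\epsilon/p\}.
\end{equation}
Put $y=e_i-z$ and $\lambda=1-Tp\gamma_i$. Then $\phi_i=py$, and Assumption~\ref{as:gain} gives $0<1-\alpha_iT\le\lambda\le1$. By \eqref{eq:dyn} and \eqref{eq:input},
\[
e_i^+\le z+\psi(y),\qquad \psi(y)=\lambda y-T\theta_i\sat(py)+Tb_i .
\]
If $y\ge\epsilon/p$, then $\psi(y)\le y-c$, so $e_i^+\le e_i-c$. On $(-\infty,\epsilon/p]$, the function $\psi$ increases up to $-\epsilon/p$ and is affine afterwards. Its maximum there is thus one of
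\begin{align*}
\psi(\epsilon/p)&=\lambda\epsilon/p-T(\theta_i-b_i)\le\epsilon/p,\\
\psi(-\epsilon/p)&=T(\theta_i+b_i)-\lambda\epsilon/p\le\lambda(2\epsilon-\epsilon/p).
\end{align*}
Both are at most $2\epsilon-\epsilon/p$, which proves \eqref{eq:step}.

\textbf{Step 2:} We give each normal node $j$ a fixed rank $r(j)$. The leader and the normal direct followers get rank $N$. Take $\cF=\cA$, and let $\cS$ initially be the set of normal indirect followers. Repeatedly delete from $\cS$ a node supplied by Definition~\ref{def:robust}(b), and give the deleted nodes the ranks $N-1,N-2,\dots$ in turn. Then
\begin{itemize}
\item[(R)] the short paths that avoid $\cA$ and reach a normal indirect follower from nodes of higher rank have no cover of size at most $f$.
\end{itemize}
For the first deleted node, the normal direct followers form such a cover, so there are at least $f+1$ of them. Hence the deleted nodes have distinct ranks in $\{f+1,\dots,N-1\}$. Define increasing offsets and a Lyapunov function by
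\begin{equation}\label{eq:V}
D_1=0,\qquad D_{h+1}=\mu h(D_h+2\epsilon),\qquad V=\max_{j\in\cN}\big(e_j+D_{r(j)}\big).
\end{equation}

\textbf{Step 3:} We prove that
\begin{equation}\label{eq:decrease}
V^+\le\max\{V-c,\ \epsilon+D_N\}
\end{equation}
by bounding each $e_i^++D_{r(i)}$. The leader has $e_d^+=0$. For a direct follower, apply \eqref{eq:step} with $p=1$ and $z=0$. Now let $i$ be indirect, of rank $h$. Call a value \emph{low} if it is at most $V-D_{h+1}$. By \eqref{eq:V}, all normal errors are at most $V$, and those of rank above $h$ are low. We make three observations.
\begin{itemize}
\item[(i)] \emph{No term exceeds $V$.} The messages with value above $V$ are covered by $\cA\cap\cN_i^{l-}$, so (F) removes them.
\item[(ii)] \emph{Some term is low.} By (R), some low message is not among those removed from below. If it is retained, its value is a term. If it is removed from above, then $e_i$ and all retained values are low as well.
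\item[(iii)] \emph{At most $\mu(h-1)$ terms are not low.} The author of such a term is one of at most $f$ adversaries, or one of at most $h-1-f$ normal nodes of rank below $h$.
\end{itemize}
The fraction of low terms is therefore at least $1/(1+\mu(h-1))\ge1/(\mu h)$, and
\[
z\le V-\frac{D_{h+1}}{\mu h}=V-D_h-2\epsilon .
\]
Since also $e_i\le V-D_h$, inequality \eqref{eq:step} gives $e_i^++D_h\le V-c$. This proves \eqref{eq:decrease}.

Let $E=\max_{j\in\cN}|e_j[0]|$, so that $V[0]\le E+D_N$. By \eqref{eq:decrease}, $e_j[k]\le V[k]\le\epsilon+D_N$ once $k\ge E/c$. The model is invariant under a change of sign, so
\begin{equation}\label{eq:final}
|e_j[k]|\le\epsilon+D_N\qquad\text{for all } j\in\cN \text{ and } k\ge E/c .
\end{equation}
Finally, $\epsilon+D_N\le\overline\epsilon_\mu$ because $D_h-D_{h-1}\le\epsilon_h$ for all $h\ge2$. Indeed, $D_2=\epsilon_2$. If the inequality holds up to $h$, then $D_{h-1}+2\epsilon\le\epsilon+\sum_{q<h}\epsilon_q\le h\epsilon_{h-1}\le\epsilon_h$, and hence
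\[
D_{h+1}-D_h=\mu h(D_h-D_{h-1})+\mu(D_{h-1}+2\epsilon)\le\mu(h+1)\epsilon_h=\epsilon_{h+1}.\qedhere
\]
\end{proof}

\subsection{Discussions on the Error Bound and the Scope}

\begin{remark}
For $\mu=1$, the recursion \eqref{eq:V} gives $D_N=2\epsilon\,(N-1)!\sum_{q=0}^{N-2}1/q!<6\epsilon\,(N-1)!$. Thus \eqref{eq:final} improves on $\overline\epsilon_1$ by a factor of order $N$.
\end{remark}

\begin{remark}
A small change to the controller secures the bound $\overline\epsilon_1$ for every $l$, however many values the adversaries forge. Let each indirect follower use only its smallest and largest retained values as terms. At least half of the terms are then low, and all of them are low if $h=1$. Hence Step~3 goes through with the offsets for $\mu=1$.
\end{remark}

\begin{remark}
We do not treat the second-order analogue, Theorem~2 of YI. It needs a further hypothesis, since its condition $0<\beta\overline v_d\le\theta_i$ on the damping gain $\beta$ allows $\beta T>4$. For one direct follower and a resting leader, the update is then a linear map of the plane with trace $2-\beta T<-2$, plus a bounded term. Some trajectories therefore diverge.
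\end{remark}

\section{Counterexamples}

\subsection{The Printed Error Bound}

The first example shows that $\overline\epsilon_\mu$ cannot be replaced by $\overline\epsilon_1$ for the path sum.

\begin{example}\label{ex:bound}
Let $l=2$, $f=1$, and $N\ge6$. Give all followers the same parameters, independent of $N$, satisfying Assumption~\ref{as:gain} with $\overline\sigma_i>0$. The followers are $g,1,\dots,N$, and $\cW_d=\{g,N-1,N\}$. Apart from those leaving $d$, the edges are $(2,1)$, all $(g,h)$, and all $(j,h)$ with $j<h$ or $j=h+2$, where $1\le j,h\le N$.

This is a $2$-robust following graph with $2$ hops. Given $\cF$ and $\cS$, let $h=\max\cS$. Consider the paths $(g,h)$, $(h+2,h)$, and $(h+1,h-1,h)$, the last replaced by $(2,1)$ if $h=1$. They are independent and start outside $\cS$, and at most one meets $\cF$.

We now construct an equilibrium. Let the leader rest, let $\cA=\{g\}$, and let $g$ put a value above all normal states in every message. Let $\pi_{jh}$ be the number of short paths from $j$ to $h$, so that $\pi_{jh}\ge h-j$ for $j<h$. For $\delta>0$, define $x_1>\dots>x_{N-1}=x_N=x_d$ by
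\begin{equation}\label{eq:equil}
x_1-x_2=\delta,\qquad x_h-x_{h+1}=\sum_{j<h}\pi_{jh}(x_j-x_h),\quad 2\le h\le N-2 .
\end{equation}
Consider a node $h$ in this range. By (F) it removes the messages through $g$. These include the one along $(g,h)$, so it removes nothing else from above. Every message below $x_h$ passes through $h+2$, except the one along $(h+1,h-1,h)$, whose value $x_{h+1}$ is the largest among them. No single node covers them all, so exactly one of them is retained, and its value is $x_{h+1}$. Thus \eqref{eq:equil} says that $\phi_h=0$. Also $\phi_{N-1}=\phi_N=0$.

Node $1$ receives five messages that avoid $g$, all from nodes $2,\dots,5$. So $0\le\phi_1\le5(x_1-x_5)=C\delta$, where $C$ does not depend on $N$. Choose $\delta$, independently of $N$, so small that $|u_1|\le\overline\sigma_1$. With $\sigma_1=-u_1$ and all other disturbances zero, no normal state ever changes.

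For $h\ge3$, the summands $j=1,2$ in \eqref{eq:equil} give $x_2-x_{h+1}\ge2(h-1)(x_2-x_h)$. Since $x_2-x_3\ge\delta$, we obtain
\[
e_2[k]\ge2^{N-4}(N-3)!\,\delta\qquad\text{for all }k.
\]
For large $N$ this exceeds $2N!\,\epsilon\ge\overline\epsilon_1$.
\end{example}

\subsection{The Printed Graph Condition}

The necessity proof in YI infers a cover of size at most $f$ from the absence of $f+1$ independent short paths. The second example shows that its conclusion fails for every pair $(l,f)$ outside the range of Lemma~\ref{lem:menger}.

\begin{example}\label{ex:graph}
Let $l\ge4$ and $f\ge2$. Write $a\xrightarrow{q}a'$ for a $q$-hop path whose interior nodes are new, and begin with
\[
s_1\xrightarrow{l-3}y_1\xrightarrow{1}y_2\xrightarrow{1}t,\qquad
s_2\xrightarrow{l-2}y_1,\qquad
s_1\xrightarrow{l-1}y_2,\qquad
y_1\xrightarrow{3}t,\qquad
s_3\xrightarrow{l}t .
\]
There are four short paths from $\{s_1,s_2\}$ to $t$. Each contains at least two of $s_1,y_1,y_2$, so no two are independent. Yet only $t$ lies on all four. Covering them and the path from $s_3$ therefore takes three nodes.

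Call the nodes other than $s_1,s_2,s_3,t$ \emph{inner}. Replace $t$ by three copies with the same in-neighbors, and add edges from every copy to every inner node. This creates no further short path from any $s_j$ to a copy. Add $2f-2$ \emph{hubs}, with edges to all copies and inner nodes. Finally, add the leader, whose direct followers are $s_1,s_2,s_3$ and the hubs.

Condition (a) of Definition~\ref{def:robust} fails. Let $\cF_0$ consist of $f$ hubs, and let $\cS$ contain all indirect followers. Only $f-2$ hubs remain, so $f+1$ independent paths would include one from each $s_j$. We have seen that this is impossible at a copy. An inner node on the path from $s_3$ is more than $l$ hops from $s_2$, and every other inner node is more than $l$ hops from $s_3$.

Condition (b) holds. If $\cS$ contains a copy, then covering the short paths in $\cG$ from $\cW_d$ to that copy takes at least $3+(2f-2)=2f+1$ nodes. Otherwise, each node of $\cS$ has $2f+1$ in-neighbors outside $\cS$, namely the copies and the hubs. In both cases $\cF$ has at most $f$ nodes on the paths in question, so covering those that survive in $\cG_\cH$ takes at least $f+1$ nodes. By Theorem~\ref{thm:main}, consensus with error bound $\overline\epsilon_\mu$ holds although (a) fails.

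After padding, even the path sum achieves the printed bound $\overline\epsilon_1$. Add layers $L_1,\dots,L_K$ of $f+1$ direct followers each, with all edges from $L_{q+1}$ to $L_q$ and from $L_1$ to one hub in $\cF_0$. Both verifications above remain valid. By \eqref{eq:step}, the normal direct followers eventually have errors at most $\epsilon$ in absolute value. If some indirect follower is normal, then $f$-locality forces a normal node in $L_1$, then in $L_2$, and so on, whence $N\ge K$. The layers beyond $L_l$ do not affect the indirect followers, so Theorem~\ref{thm:main} for $K=l$ bounds their eventual errors independently of $K$. For large $K$, that bound is less than $K!\,\epsilon\le\overline\epsilon_1$.
\end{example}

\section{Conclusion}

A fixed ranking of the followers reduces resilient tracking in first-order MASs to the one-step inequality \eqref{eq:decrease}. This proves Theorem~1 of YI as printed for $l=1$, and more generally when $\mu=1$ and either $l\le3$ or $f\le1$. For arbitrary $l$, $f$, and $\mu$, the same proof gives the equivalence with covers in place of independent paths and with the bound $\overline\epsilon_\mu$. The examples show that both the graph condition and the bound had to change. We have not determined the best possible dependence of the bound on $\mu$.

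\end{document}
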